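\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\boldsymbol{S}}

\title{The Price of Unknown Mixing Dependence\\ in High-Dimensional Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Block Hotelling tests try to recover power from correlations when the dimension is large and the sample is small. We determine how much any test can recover. The data are two samples of Gaussian $\ell\times m$ matrices, of total size $N\ge16\ell$. The mixing coefficients of the columns are bounded by a positive sequence $1>\rho(r)\downarrow0$. Neither stationarity nor an eigenvalue bound is assumed. We compare the minimax separation, in squared Mahalanobis distance, with the separation for a known covariance. If $\rho(2r)/\rho(r)$ is bounded away from zero, the logarithm of their ratio has exact order
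\[
\min_{1\le k\le N/(16\ell)}\Big\{\frac{k\ell}{N}+\sum_{r=k}^m\frac{\rho(r)}r\Big\},
\]
up to an error that vanishes as $m\to\infty$, uniformly in $N$ and $\ell$. A test based on overlapping blocks attains this order. For fixed $\ell$, and without the condition on $\rho(2r)/\rho(r)$, the ratio tends to one along all sequences $N,m\to\infty$ if and only if Ibragimov's condition $\sum_j\rho(2^j)<\infty$ holds. The same condition decides whether the known-covariance rate is attainable at a fixed $N$. For vector data and polynomial mixing, with $m\to\infty$ before $N\to\infty$, no test has a loss of optimal order for two different decay exponents. This includes all tests with a data-driven block size.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_{n_1}\sim N_p(\mu_1,\Sigma)$ and $Y_1,\ldots,Y_{n_2}\sim N_p(\mu_2,\Sigma)$ be independent, and put $N=n_1+n_2$. We study the problem
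\[
H_0:\mu_1=\mu_2\qquad\text{vs.}\qquad H_1:\ \lambda:=\frac{n_1n_2}{N}(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)\ge\Delta .
\]
If $\Sigma$ is known, the chi-square test is maximin, and it needs $\Delta$ of order $\sqrt p$. Hotelling's $T^2$ replaces $\Sigma$ by the sample covariance, which cannot be inverted when $p>N-2$.

Many substitutes have been proposed. Some leave the correlations out of the quadratic form \citep{BS,SD,CQ}. Others use a regularized covariance or an estimated sparse precision matrix \citep{LA,CLX}, or add up Hotelling statistics of small groups of variables \citep{FZ}. \citet{HTG} showed that a diagonal likelihood ratio test is valid with $N$ fixed and $p\to\infty$, under mixing along the coordinates. \citet{SSLL} extended it to the Block Independent Likelihood Ratio Test (BILT) and applied it to matrix-valued images. They observed that blocks can raise power considerably, and described a trade-off in the block size. They left open the data-driven choice of that size and the case of unequal covariances.

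Their work raises a basic question. If we know only that the coordinates mix, how close can a small sample come to the power available with $\Sigma$ known?

The closest result is due to \citet{LQL}, who regress each coordinate on its nearest predecessors. Their test matches the known-covariance signal-to-noise ratio as $N\to\infty$. They assume that the eigenvalues of $\Sigma$ are bounded above and below, that the Cholesky factor of $\Sigma^{-1}$ decays polynomially, and that the individual means are small. \citet{W} obtains known-covariance power in models with a few dominant components, and proves a loss for a restricted class of quadratic-form tests. \citet{BF} study Euclidean separation with an unknown covariance. These results do not say which mixing rates permit known-covariance power, or what every test must lose at a given sample size.

We answer both questions for observations that are $\ell\times m$ matrices, with $N\ge16\ell$. Ordinary vectors are the case $\ell=1$. The mixing coefficients of the columns are bounded by a positive sequence $1>\rho(r)\downarrow0$. Our contributions are as follows.
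\begin{itemize}
\item For fixed $\ell$ and $N,m\to\infty$, the known-covariance separation is attainable, with its exact constant, if and only if $\sum_{r=N}^m\rho(r)/r\to0$. An arbitrarily slowly growing sample therefore suffices, whatever the dimension, exactly when $\sum_j\rho(2^j)<\infty$. This is the condition of \citet{I} from the central limit theory of $\rho$-mixing sequences.

\item Under a doubling condition on $\rho$, we find the order of the minimax loss as $m\to\infty$, uniformly in $N$. The lower bound holds for all tests, and an explicit block test matches it. For $\rho(r)\asymp r^{-\gamma}$ the limiting loss is of order $(\ell/N)^{\gamma/(1+\gamma)}$, and blocks of about $(N/\ell)^{1/(1+\gamma)}$ columns attain it.

\item Both results hold with unequal covariances, with $N$ replaced by $\min(n_1,n_2)+1$.

\item For $\ell=1$, with $m\to\infty$ before $N\to\infty$, no test attains the optimal order of loss for two values of $\gamma$. In particular, no rule for selecting the block size can do so.
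\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec2} reviews BILT and defines the covariance class and the loss. Section~\ref{sec3} introduces the test and states the results. Section~\ref{sec4} discusses their limits. The proofs are in the appendices.

\section{Preliminary}\label{sec2}

Stack each $\ell\times m$ observation by columns, so that $p=\ell m$, and put $\nu=N-2$. An orthogonal transformation of the sample gives independent vectors
\begin{equation}\label{canon}
Z_0\sim N_p(\theta,\Sigma),\qquad Z_1,\ldots,Z_\nu\sim N_p(0,\Sigma),\qquad\theta=\sqrt{n_1n_2/N}\,(\mu_1-\mu_2),
\end{equation}
and one more vector that carries the grand mean. Our test ignores that vector. Our lower bounds set the grand mean to zero and allow all $N$ vectors to be used.

Let $W=\sum_{i=1}^\nu Z_iZ_i^\top$. For a set $B$ of columns, the Hotelling statistic and its noncentrality are
\[
T_B^2=\nu Z_{0,B}^\top W_{BB}^{-1}Z_{0,B},\qquad\lambda_B=\theta_B^\top\Sigma_{BB}^{-1}\theta_B .
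\]
Both are zero if $B$ is empty. The BILT statistic is $N\sum_i\log(1+T^2_{B_i}/\nu)$ for disjoint consecutive blocks $B_i$. \citet{SSLL} prove its asymptotic normality when the summands are stationary and strongly mixing, with $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

To compare all tests, we put the mixing assumption on the data. Let $\rho_\Sigma(r)$ be the largest canonical correlation between the columns up to $s$ and the columns from $s+r$ onward, maximized over $s$. For Gaussian vectors, \citet{KR} showed that the largest canonical correlation equals the maximal correlation and lies between $4$ and $2\pi$ times the strong mixing coefficient. Stacking independent copies does not change it. Hence
\begin{equation}\label{KR}
|\Cov(U,V)|\le\rho_\Sigma(r)\sqrt{\Var U\,\Var V}
\end{equation}
whenever $U$ and $V$ are square-integrable functions of these two groups of columns in the whole sample. Define
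\[
\cM(\rho)=\{\Sigma\succ0:\ \rho_\Sigma(r)\le\rho(r)\text{ for }1\le r<m\}.
\]
We use the following conditions on the fixed sequence $\rho$.
\begin{itemize}
\item[(C1)] The sequence is nonincreasing, $0<\rho(r)<1$ for all $r\ge1$, and $\rho(r)\to0$.
\item[(C2)] There is $c_0>0$ such that $\rho(2r)\ge c_0\rho(r)$ for all $r\ge1$.
\end{itemize}
The covariance within a column is unrestricted and may change arbitrarily from one column to the next. Condition (C2) holds for polynomial and logarithmic rates. It restricts only the bound $\rho$, so $\rho_\Sigma$ may decay faster.

Fix a level $q\in(0,1/2)$ and a Type~II error $\beta\in(0,1/2)$. Let $z_q$ be the upper $q$-quantile of $N(0,1)$, and put $h=z_q+z_\beta$. For a test $\varphi$ and a class $\mathcal C$ of covariances, let $\Delta(\varphi,\mathcal C)$ be the infimum of those $\Delta$ for which the power is at least $1-\beta$ whenever $\Sigma\in\mathcal C$ and $\lambda\ge\Delta$. Let $\Delta^*$ be the infimum of $\Delta(\varphi,\cM(\rho))$ over all tests of level $q$ on $\cM(\rho)$. With $\Sigma$ known, the corresponding value is that of the chi-square test,
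\[
\Delta^\circ=(1+o(1))\,h\sqrt{2p}.
\]
The \emph{minimax loss} is
\[
\cL=\log(\Delta^*/\Delta^\circ)\ge0 .
\]
Thus $e^{\cL}$ is the factor by which the squared signal must grow because $\Sigma$ is unknown.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$, $q$ and $\beta$. Limits are taken as $m\to\infty$, and $N$ and $\ell$ may depend on $m$ in any way subject to $N\ge16\ell$.

\section{Method}\label{sec3}

\subsection{The block Markov statistic}

Let $1\le k\le N/(16\ell)$. Divide the columns into consecutive blocks $B_1,\ldots,B_K$ of $k$ columns each, the last possibly shorter. Put $B_0=\emptyset$ and $D_i=B_{i-1}\cup B_i$. If $B$ contains $s=\ell|B|<\nu-1$ coordinates, then
\[
\hat\lambda_B=\frac{\nu-s-1}{\nu}\,T_B^2-s
\]
is unbiased for $\lambda_B$. Our statistic is
\[
M_k=\sum_{i=1}^K\big(\hat\lambda_{D_i}-\hat\lambda_{B_{i-1}}\big).
\]
Its $i$th term measures what block $i$ adds to the preceding block. The working model is thus a Markov chain of blocks. This idea goes back to step-down testing \citep{Roy,BA} and to the likelihood approximation of \citet{V}, and it also underlies the test of \citet{LQL}. What we need is control of the working model under mixing alone. Put
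\[
\psi_k=\frac{k\ell}{N}+\sum_{r=k}^m\frac{\rho(r)}r .
\]

\begin{lemma}\label{lem1}
Assume (C1) and (C2), and let $k\le\min\{N/(16\ell),m/2\}$. For every $\Sigma\in\cM(\rho)$ and every $\theta$,
\[
\E M_k\ge e^{-C\psi_k}\lambda .
\]
Under $H_0$, $\E M_k=0$ and $\Var M_k\le2p\,e^{C\psi_k}$.
\end{lemma}

\noindent The proof is given in Appendix~\ref{appA}.

\begin{remark}
The first inequality fails for a sum over disjoint blocks. Let $\Sigma$ be the identity, except that two adjacent coordinates on opposite sides of a block boundary have correlation $\rho(1)$. Let $\theta$ be proportional to $(1,-1)$ on this pair and zero elsewhere. Then $\sum_i\lambda_{B_i}=(1-\rho(1))\lambda$, however large the blocks are.
\end{remark}

\subsection{Size and power}

Given $\omega\ge0$, the \emph{block Markov test} rejects when
\begin{equation}\label{test}
M_k>e^{\omega}z_q\sqrt{2p}\qquad\text{or}\qquad\max_i\hat\lambda_{D_i}>(k\ell)^{1/2}K^{1/3}.
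\end{equation}
The second event handles signals concentrated in a few blocks.

\begin{theorem}\label{thm1}
Assume (C1) and (C2). Let $k\le N/(16\ell)$ and $m/k\to\infty$. There is a constant $C_1$ such that the test \eqref{test} with $\omega=C_1\psi_k$ has size at most $q+o(1)$, and has power at least $1-\beta-o(1)$ whenever $\lambda\ge e^{2\omega}h\sqrt{2p}$. Both bounds are uniform in $\Sigma\in\cM(\rho)$ and in $\theta$. If $\psi_k\to0$, they also hold with $\omega=0$.
\end{theorem}

\noindent The proof is given in Appendix~\ref{appB}.

\subsection{The minimax loss}

Our main result shows that the trade-off in $\psi_k$ cannot be avoided by any test.

\begin{theorem}\label{thm2}
Let $N\ge16\ell$ and $\psi=\min_{1\le k\le N/(16\ell)}\psi_k$. Under (C1) and (C2),
\[
c\,\psi-o(1)\le\cL\le C\,\psi+o(1)\qquad\text{as }m\to\infty,
\]
uniformly in $N$ and $\ell$. The lower bound requires only (C1).
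\end{theorem}

The lower bound uses a nested family of random subspaces, one for each scale. The variance is reduced slightly on each of them. These reductions multiply across scales, whereas the mixing coefficient at lag $r$ is controlled by the largest single reduction at scales beyond $r$. The signal lies in the innermost subspace. Integration by parts over the random rotations then shows that it is hardly easier to detect than an isotropic signal of the same Euclidean length. Theorem~\ref{thm2} and its corollaries are proved in Appendix~\ref{appC}.

\begin{corollary}\label{cor1}
Assume (C1) and fix $\ell$. Along any sequence with $N,m\to\infty$,
\[
\Delta^*/\Delta^\circ\to1\qquad\text{if and only if}\qquad\sum_{r=N}^m\frac{\rho(r)}r\to0 .
\]
Moreover, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\sum_j\rho(2^j)<\infty$.
\item[(b)] $\Delta^*/\Delta^\circ\to1$ along every sequence with $N,m\to\infty$.
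\item[(c)] $\Delta^*=O(\sqrt p)$ as $m\to\infty$ for one, or equivalently every, fixed $N\ge16\ell$.
\end{itemize}
Under (a), as $N,m\to\infty$, the test \eqref{test} with $k=\lfloor\min(N,m)^{1/2}\rfloor$ and $\omega=0$ has asymptotic level $q$, and has power at least $1-\beta-o(1)$ whenever $\lambda\ge h\sqrt{2p}$.
\end{corollary}

The last test uses neither $\rho$ nor a long-run variance estimator. To see the threshold, take $\rho(r)=(2+\log r)^{-a}$. If $a>1$, any $N\to\infty$ gives the known-covariance separation. If $a=1$, this happens exactly when $N\ge p^{1-o(1)}$. If $0<a<1$ and $N$ is fixed, Theorem~\ref{thm2} gives $\log(\Delta^*/\sqrt p)\asymp(\log p)^{1-a}$.

\begin{corollary}\label{cor2}
Assume (C1) and $\rho(r)\asymp r^{-\gamma}$ with $\gamma>0$. For fixed $N\ge16\ell$,
\[
c\,(\ell/N)^{\gamma/(1+\gamma)}\le\liminf_{m\to\infty}\cL\le\limsup_{m\to\infty}\cL\le C\,(\ell/N)^{\gamma/(1+\gamma)} .
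\]
The test of Theorem~\ref{thm1} attains this order with $k\asymp(N/\ell)^{1/(1+\gamma)}$.
\end{corollary}

\begin{corollary}\label{cor3}
Let the two populations have covariances $\Sigma_1,\Sigma_2\in\cM(\rho)$, and define
\[
\lambda=(\mu_1-\mu_2)^\top(\Sigma_1/n_1+\Sigma_2/n_2)^{-1}(\mu_1-\mu_2).
\]
Then the statements about $\Delta^*$ and $\cL$ in Theorem~\ref{thm2} and Corollaries~\ref{cor1} and~\ref{cor2} hold with $N$ replaced by $\min(n_1,n_2)+1$.
\end{corollary}

\subsection{Data-driven block sizes}

The block size in Corollary~\ref{cor2} depends on $\gamma$. One might hope to select it by cross-validation, as \citet{SSLL} suggest for BILT. The next theorem limits what any such rule can achieve. Take $\ell=1$ and fix $N$. For a sequence of tests $\varphi=(\varphi_p)$, put
\[
\cL(\varphi,\mathcal C)=\limsup_{p\to\infty}\log\{\Delta(\varphi_p,\mathcal C)/\Delta^\circ\}.
\]

\begin{theorem}\label{thm3}
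Let $\ell=1$. There are constants $c,C>0$, depending only on $q$ and $\beta$, with the following property. Suppose that each $\varphi_p$ has level $q$ at $\Sigma=I$, and that $\cL(\varphi,\{I\})\le\epsilon$ for some $\epsilon>0$. Then, for every $\rho$ satisfying (C1) and every integer $k$ with $\max(2,C\epsilon N)\le k\le N$,
\[
\cL(\varphi,\cM(\rho))\ge c\min\big\{\rho(k),\sqrt{k/N}\big\}.
\]
\end{theorem}

\noindent The proof is given in Appendix~\ref{appD}.

To apply the theorem, let $0<\gamma'<\gamma$ and let $N$ be large. A test of optimal order for the exponent $\gamma$ has $\epsilon=O(N^{-\gamma/(1+\gamma)})$. Take $k$ to be a large multiple of $N^{1/(1+\min(\gamma,2\gamma'))}$. The loss of the same test for the exponent $\gamma'$ is then at least a constant times
\[
N^{-\gamma'/(1+\min(\gamma,2\gamma'))}.
\]
This exceeds the optimal order $N^{-\gamma'/(1+\gamma')}$ by a power of $N$. By Corollary~\ref{cor1}, one test has vanishing loss for all exponents. No test has a loss of optimal order for two of them.

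\section{Conclusion}\label{sec4}

For Gaussian data with mixing columns, the cost of an unknown covariance has two parts. Estimating the dependence within distance $k$ costs $k\ell/N$. Ignoring the rest costs the sum of the mixing coefficients over the larger dyadic scales. Under (C1) and (C2), overlapping block Hotelling statistics balance these costs as well as any test can, up to constant factors in the loss.

We have not matched the constants in Theorem~\ref{thm2}. At a fixed $N$, the critical value in Theorem~\ref{thm1} depends on $\rho$ through a constant that we have not optimized, and we have not studied the test numerically. The proofs use normality, $\rho(1)<1$ and $N\ge16\ell$. Images with both sides longer than $N$ would require a mixing condition for random fields.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lem1}}\label{appA}

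For a set $B$ of columns, let $H_B=\{\Sigma^{1/2}x:x\text{ is supported on }B\}$, and let $P_B$ be the orthogonal projection onto $H_B$. Then $\lambda_B=|P_B\Sigma^{-1/2}\theta|^2$. Call the largest inner product between unit vectors of two subspaces their \emph{cosine}. For the spaces $H_B$, the cosine is the largest canonical correlation. If subspaces $H$ and $H'$ have cosine at most $t$, their projections satisfy
\begin{equation}\label{two}
(1-t)P_{H+H'}\preceq P_H+P_{H'}\preceq(1+t)P_{H+H'} .
\end{equation}
This follows from the eigenvalues of the Gram matrix of two orthonormal bases.

We write unions of intervals by juxtaposition. Let $\tilde\rho(r)$ be the supremum of the cosine of $(I-P_B)H_L$ and $(I-P_B)H_R$, over all dimensions, all $\Sigma\in\cM(\rho)$, and all consecutive intervals $L,B,R$ with $|B|\ge r$. It bounds the canonical correlations of $L$ and $R$ given $B$.

\begin{lemma}\label{partial}
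Under (C1) and (C2), $\tilde\rho(r)\le C\rho(r)$.
\end{lemma}

\begin{proof}
We first show that $\tilde\rho(r)\to0$. Suppose that $|B|\ge Jr$, and let $E_j$ consist of the first $jr$ columns of $B$. For $x\in H_L$, put $x_j=(I-P_{E_j})x$. The differences $x_{j-1}-x_j=P_{E_j}x_{j-1}$ are orthogonal, so one of them, with $j\le J$, has squared norm at most $|x|^2/J$. Let $F=(B\cup R)\setminus E_j$. Since $x_{j-1}\in H_{LE_{j-1}}$, mixing gives $|P_Fx_{j-1}|\le\rho(r)|x|$. By \eqref{two},
\[
|(P_{BR}-P_B)x|^2=|(P_{BR}-P_B)x_{j-1}|^2\le|P_{BR}x_{j-1}|^2\le\frac{J^{-1}+\rho(r)^2}{1-\rho(1)}|x|^2 .
\]
Here $P_{BR}-P_B$ projects onto $(I-P_B)H_R$. Also $|(I-P_B)x|^2\ge(1-\rho(1)^2)|x|^2$. Thus $\tilde\rho(Jr)^2\le C\{J^{-1}+\rho(r)^2\}$, and $\tilde\rho(r)\to0$.

Next suppose that $|B|\ge3r$. Let $E$ and $E'$ be its first and last $r$ columns. For $x\in H_L$ and $y\in H_R$, put $x'=(I-P_E)x$ and $y'=(I-P_{E'})y$. Then
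\[
|\langle x',y'\rangle|\le\rho(r)|x'||y'|,\qquad|P_Bx'|\le\tilde\rho(r)|x'|,\qquad|P_By'|\le\tilde\rho(r)|y'| .
\]
We have $(I-P_B)x=(I-P_B)x'$, and likewise for $y$. Therefore, whenever $\tilde\rho(r)<1$,
\[
\tilde\rho(3r)\le\frac{\rho(r)+\tilde\rho(r)^2}{1-\tilde\rho(r)^2}.
\]
Choose $r_0$ with $\tilde\rho(r_0)\le c_0^2/4$. For $r\ge r_0$, the ratio $f=\tilde\rho/\rho$ satisfies $f(4r)\le2c_0^{-2}+f(r)/2$. It is therefore bounded along $4^jr_0$. Monotonicity and (C2) give the bound for all $r$.
\end{proof}

Put $\tau=\sum_{j\ge0:\,2^jk\le m}\rho(2^jk)$. For $m\ge2k$, monotonicity and (C2) give $\rho(k)\le\tau\le C\psi_k$. The next lemma is a version of the classical dyadic variance bound \citep[see][]{Br}. We need its leading constant to be one.

\begin{lemma}\label{var}
If $\xi_i$ is a square-integrable function of the data in $D_i$, then
\[
\Var\sum_i\xi_i\le e^{3\tau}v,\qquad v=\sum_{|i-j|\le3}|\Cov(\xi_i,\xi_j)| .
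\]
\end{lemma}

\begin{proof}
Extend the sequence by zeros. Let $v_s$ be the sum of $\Var\sum_{i\in G}\xi_i$ over all dyadic intervals $G$ of length $2^s$. Each pair $(i,j)$ with $|i-j|\ge2$ lies in a unique product $G\times G'$ of dyadic intervals of equal length $2^u$ that are not adjacent but have adjacent parents. Each $G$ has at most three such partners.

The pairs with $|i-j|\le1$ or $u=0$ contribute at most $v$. For $u\ge1$, the sums over $G$ and $G'$ depend on columns at distance at least $2^{u-1}k$, and one of them vanishes if $2^{u-1}k>m$. By \eqref{KR},
\[
v_s\le v+3\sum_{1\le u<s,\ 2^{u-1}k\le m}\rho(2^{u-1}k)\,v_u .
\]
Induction gives $v_s\le v\prod_u\{1+3\rho(2^{u-1}k)\}\le ve^{3\tau}$. Take $2^s\ge K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem1}]
\emph{The mean.} For any block length $k$, put $\Lambda_k=\sum_i(\lambda_{D_i}-\lambda_{B_{i-1}})$. For the block length in the lemma, $\Lambda_k=\E M_k$. By \eqref{two}, $\lambda_{B_{i-1}}+\lambda_{B_i}\le(1+\rho(1))\lambda_{D_i}$. Summing over $i$ gives
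\begin{equation}\label{sumD}
\Lambda_k\ge\frac{1-\rho(1)}2\sum_i\lambda_{D_i}.
\end{equation}
Let $L_i=B_{i-2}$ for odd $i$ and $L_i=B_{i-3}B_{i-2}$ for even $i$, where blocks with nonpositive index are empty. Splitting each term of $\Lambda_{2k}$ into two increments gives
\[
\Lambda_{2k}-\Lambda_k=\sum_i\big(\lambda_{L_iD_i}-\lambda_{L_iB_{i-1}}-\lambda_{D_i}+\lambda_{B_{i-1}}\big).
\]
Apply \eqref{two} to $(I-P_{B_{i-1}})H_{L_i}$ and $(I-P_{B_{i-1}})H_{B_i}$. It shows that the $i$th term is at most $\tilde\rho(k)\lambda_{L_iD_i}$. Another use of \eqref{two} gives $\lambda_{L_iD_i}\le(\lambda_{D_{i-2}}+\lambda_{D_i})/(1-\rho(1))$. By Lemma~\ref{partial} and \eqref{sumD},
\[
\Lambda_{2k}\le(1+C\rho(k))\Lambda_k .
\]
Iterate until there is a single block, for which $\Lambda$ equals $\lambda$. This gives $\lambda\le e^{C\tau}\Lambda_k$.

\emph{The null variance.} Let $b=k\ell$ and $U_i=\hat\lambda_{D_i}-\hat\lambda_{B_{i-1}}$. Put $s=\ell|B_i|$ and $f=\nu-\ell|D_i|+1$. Since $b\le N/16$, we have $f\ge7N/8-1\ge13$. Under $H_0$, the step-down decomposition \citep{Roy,A} gives
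\[
1+T^2_{D_i}/\nu=(1+T^2_{B_{i-1}}/\nu)(1+Q_i),\qquad Q_i\sim\chi^2_s/\chi^2_f ,
\]
where the two chi-square variables are independent and $Q_i$ is independent of the data in $B_{i-1}$. Hence
\[
U_i=(1+T^2_{B_{i-1}}/\nu)\{(f-2)Q_i-s\}.
\]
The second factor has mean zero and variance $2s(f-2+s)/(f-4)$. The first factor has second moment $1+O(b/N)$. Since $f\ge13$, fourth moments exist, and the moments of chi-square variables give
\begin{equation}\label{mom}
\E U_i^2\le2s(1+Cb/N),\qquad\E U_i^4+\E\hat\lambda_{D_i}^4\le Cb^2 .
\end{equation}

Let $i<j$, and condition on the data in $B_{j-1}$. Then $U_j$ is a centered function of the data in $B_j$, while $U_i$ is a function of the data to the left of $B_{j-1}$. Applying \eqref{KR} to the conditional Gaussian law gives
\[
|\E U_iU_j|\le\tilde\rho(k)\|U_i\|_2\|U_j\|_2 .
\]
Lemma~\ref{var} now yields $\Var M_k\le e^{3\tau}(1+6\tilde\rho(k))\,2p\,(1+Cb/N)\le2p\,e^{C\psi_k}$.
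\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{appB}

We argue along an arbitrary sequence of parameters, which gives uniformity. Put $b=k\ell$ and $\varsigma=e^\omega\sqrt{2p}$.

\medskip\noindent\emph{Step 1: null tails.} We claim that, if $C_1$ is large enough, then under $H_0$
\begin{equation}\label{tail}
\mathbb P(\pm M_k>x\varsigma)\le1-\Phi(x)+o(1)\qquad\text{for }\tfrac12\min(z_q,z_\beta)\le x\le2h .
\end{equation}
If $\psi_k\ge1$, this follows from Lemma~\ref{lem1} and Chebyshev's inequality. Suppose that $\psi_k\le1$. By Lemma~\ref{var}, a sum of at most $n$ consecutive $U_i$ has $L^2$ norm at most $s_n=C\sqrt{nb}$. Let $t_n$ be the largest $L^4$ norm of such a sum. We bound it by the doubling argument of \citet{I}.

Fix $g$ with $14\rho(g)^{1/2}\le1$. Let $S$ and $S'$ be two such sums with $g$ indices between them. By \eqref{KR}, $\E S^2S'^2\le s_n^4+\rho(g)t_n^4$. Moreover, $|\E S^3S'|$ and $|\E SS'^3|$ are at most $t_n^2(\E S^2S'^2)^{1/2}$. Hence
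\[
\E(S+S')^4\le3t_n^4+8t_n^2s_n^2+6s_n^4\le(3^{1/4}t_n+2s_n)^4 .
\]
Restoring the $g$ omitted terms by \eqref{mom} gives $t_{2n}\le3^{1/4}t_n+C\sqrt{nb}$. Since $3^{1/4}<\sqrt2$, it follows that $t_n\le C\sqrt{nb}$.

Divide $1,\ldots,K$ into $w$ nearly equal groups, separated by gaps of $\lfloor\sqrt K\rfloor$ indices. Let $w\to\infty$ so slowly that $w\rho(\lfloor\sqrt K\rfloor)+wK^{-1/4}\to0$. The gaps contribute $o(\sqrt p)$ in $L^2$. By \eqref{KR}, the joint characteristic function of the group sums factorizes up to $o(1)$, and their variances add up to $\Var M_k+o(p)$. Their fourth moments add up to $O(p^2/w)$. By Lyapunov's theorem, $M_k/\sqrt{2p}$ is within $o(1)$ in L\'evy distance of the centered normal law with the same variance. Lemma~\ref{lem1} now gives \eqref{tail}.

By \eqref{mom}, the second event in \eqref{test} has null probability $O(K^{-1/3})$. This proves the bound on the size.

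\medskip\noindent\emph{Step 2: power.} For a set $B$ with $s\le2b$ coordinates,
\[
\hat\lambda_B=G\,Z_{0,B}^\top\Sigma_{BB}^{-1}Z_{0,B}-s,\qquad G\sim(\nu-s-1)/\chi^2_{\nu-s+1},
\]
with $G$ independent of $Z_0$ \citep{A}. Thus $\hat\lambda_B=G\{\lambda_B+O_P(\lambda_B^{1/2})\}+O_P(b^{1/2})$, and $1/G=O_P(1)$. If some $\lambda_{D_i}$ exceeds $b^{1/2}K^{5/12}$, the second event in \eqref{test} therefore has probability tending to one.

Suppose instead that all $\lambda_{D_i}$ are at most $b^{1/2}K^{5/12}=o(\sqrt p)$. Let $\hat\lambda^0_B$ and $M_k^0$ be the statistics computed with $Z_0-\theta$ in place of $Z_0$. Then
\[
\hat\lambda_B-\hat\lambda_B^0=(\nu-s-1)\,\theta_B^\top W_{BB}^{-1}\{\theta_B+2(Z_{0,B}-\theta_B)\}.
\]
A standard Wishart matrix of dimension $s$ satisfies
\[
\E W^{-2}=\frac{\nu-1}{(\nu-s)(\nu-s-1)(\nu-s-3)}\,I .
\]
So $\hat\lambda_B-\hat\lambda_B^0$ has second moment at most $C(\lambda_B+\lambda_B^2)$.

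For large $C_1$, Lemma~\ref{lem1} gives $\Lambda_k\ge e^{-\omega}\lambda\ge h\varsigma$. By Lemma~\ref{var} and \eqref{sumD},
\[
\Var(M_k-M_k^0)\le Ce^{3\tau}\Lambda_k\big(1+\max_i\lambda_{D_i}\big)=o(\Lambda_k\varsigma)=o(\Lambda_k^2).
\]
Hence $M_k=M_k^0+\Lambda_k(1+o_P(1))$. The probability of accepting is at most
\[
\mathbb P\{M_k^0\le-(z_\beta-o(1))\varsigma\}+o(1)\le\beta+o(1),
\]
by \eqref{tail}. If $\psi_k\to0$, then $e^{C_1\psi_k}\to1$, and the same argument applies with $\omega=0$. \qed

\section{Proof of Theorem~\ref{thm2} and its corollaries}\label{appC}

Choose integers $w_m\to\infty$ so slowly that $m/w_m\to\infty$ and
\begin{equation}\label{slow}
\sum_{m/(6w_m)\le r\le m}\rho(r)/r\to0 .
\end{equation}
This is possible because $\rho(r)\to0$.

\subsection*{The upper bound}

Take a minimizer of $\psi_k$. If it exceeds $m/w_m$, replace it by $\lfloor m/w_m\rfloor$. Then $m/k\to\infty$, and $\psi_k\le\psi+o(1)$ by \eqref{slow}. For a small fixed $\delta>0$, run the proof of Theorem~\ref{thm1} with $z_q$ and $z_\beta$ multiplied by $1+\delta$. For large $m$, the resulting test has level $q$ and has power at least $1-\beta$ when $\lambda\ge(1+\delta)e^{2\omega}h\sqrt{2p}$. Thus $\cL\le2C_1\psi+\delta+o(1)$, and $\delta$ is arbitrary.

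\subsection*{The lower bound}

Let $k\ge2$ and $J\ge1$ satisfy $3^Jk\le m/w_m$. They are chosen in Step~6. Put
\[
a_j=c_1\min\{\rho(3^jk),\,k\ell/N\},\qquad\bar a=\sum_{j=1}^Ja_j,\qquad\sigma_j=\prod_{i=1}^j(1-a_i),
\]
where $c_1\le1/50$ is a small absolute constant. Steps 1--5 show that
\begin{equation}\label{goal}
\cL\ge\bar a/4-o(1).
\end{equation}
In these steps the constants $C$ are absolute and do not depend on $c_1$. We often use
\begin{equation}\label{geo}
(2/3)^{i-j}(\sigma_j/\sigma_i)^2\le0.7^{\,i-j}\qquad(i\ge j).
\end{equation}

\medskip\noindent\emph{Step 1: the prior.} Let $w=\lfloor m/(3^Jk)\rfloor\ge w_m$. We use the first $3^Jkw$ columns, which contain $p'=(1-o(1))p$ coordinates. For $0\le j\le J$, divide them into consecutive intervals of $3^jk$ columns, called nodes of level $j$. A node of positive level has three children.

Put $r_j=2^jk\ell$. To each node $u$ of level $j$ we attach an independent Haar matrix $O_u\in O(r_j)$ and a $p\times r_j$ matrix $F_u$ with orthonormal columns supported on $u$. At level zero, $F_u$ is the matrix of coordinate vectors of $u$, multiplied on the right by $O_u$. If $u$ has children $v_1,v_2,v_3$ of level $j$, then
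\[
F_u=[F_{v_1},F_{v_2},F_{v_3}]\,G_jO_u .
\]
Here $G_j$ is a fixed isometry from $\R^{2r_j}$ onto $\{(x_1,x_2,x_3)\in(\R^{r_j})^3:x_1+x_2+x_3=0\}$.

In this appendix, let $Q_u=F_uF_u^\top$, and let $P_j$ be the sum of $Q_u$ over the nodes of level $j$. The $P_j$ are decreasing projections of rank $d_j=(2/3)^jp'$. Put $P_{J+1}=0$. With $v,v'$ ranging over the children of $u$,
\begin{equation}\label{Qu}
Q_u=\frac23\sum_vQ_v-\frac13\sum_{v\ne v'}F_vF_{v'}^\top .
\end{equation}
In particular, $\|Q_vQ_u\|^2=2/3$. Iterating along the ancestors of a node $v$ of level $j$ gives
\begin{equation}\label{overlap}
\|Q_vP_i\|^2\le(2/3)^{i-j}\qquad(i\ge j).
\end{equation}
For $t\ge0$, the prior is
\[
\Sigma=I-\sum_{j=1}^J\sigma_{j-1}a_jP_j,\qquad\theta\mid(O_u)\sim N(0,\,tP_J/d_J).
\]
The matrix $\Sigma$ has eigenvalue $\sigma_j$ on the range of $P_j-P_{j+1}$. Since $d_J\ge w\to\infty$,
\begin{equation}\label{lam}
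\lambda=\frac{t}{\sigma_J}\frac{\chi^2_{d_J}}{d_J}=\frac t{\sigma_J}(1+o_P(1)).
\end{equation}

\medskip\noindent\emph{Step 2: every realization of $\Sigma$ lies in $\cM(\rho)$.} Let $x$ be supported on the columns up to $s$, and $y$ on the columns from $s+r$ onward. If $s$ is an unused column, then $x^\top\Sigma y=0$. Otherwise let $u_j$ be the node of level $j$ that contains $s$. No other node of that level can meet both supports, and $u_j$ can do so only if $3^jk>r$. In that case $a_j\le\rho(r)/50$. Hence
\[
|x^\top\Sigma y|\le\frac{\rho(r)}{49}\sum_j\sigma_j|Q_{u_j}x|\,|Q_{u_j}y| .
\]
Put $x_i=(P_i-P_{i+1})x$. By \eqref{geo} and \eqref{overlap},
\[
\sigma_j^{1/2}|Q_{u_j}x|\le\sum_{i\ge j}0.7^{(i-j)/2}\sigma_i^{1/2}|x_i| .
\]
Young's convolution inequality gives
\[
\sum_j\sigma_j|Q_{u_j}x|^2\le(1-\sqrt{0.7})^{-2}x^\top\Sigma x\le38\,x^\top\Sigma x .
\]
The same holds for $y$. By Cauchy--Schwarz, $\rho_\Sigma(r)\le\rho(r)$.

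\medskip\noindent\emph{Step 3: the derivative of the power.} Fix a test $\varphi$ of level $q$ on $\cM(\rho)$. Let $\Pi(\bS)$ be its rejection probability when the $N$ stacked data vectors have law $N(0,\bS)$. Its average power under the prior is
\[
g(t)=\E\,\Pi(\bS_t),\qquad\bS_t=\diag(\Sigma+tP_J/d_J,\Sigma,\ldots,\Sigma).
\]
By Step 2, $g(0)\le q$. For a $p\times p$ matrix $B$, write $B^0=\diag(B,0,\ldots,0)$. Then $g'(t)=\E\,D\Pi[P_J^0]/d_J$, where derivatives of $\Pi$ are evaluated at $\bS_t$. We use the decomposition
\begin{equation}\label{tele}
\frac{P_J}{d_J}=\frac{P_0}{d_0}+\sum_{j=0}^{J-1}\frac{P_{j+1}-\frac23P_j}{d_{j+1}} .
\end{equation}

Fix $j<J$. Let $\iota=(v,s,s')$ range over the nodes $v$ of level $j$ and the pairs $s<s'\le r_j$. Put
\[
A_\iota=e_se_{s'}^\top-e_{s'}e_s^\top,\qquad\Omega_\iota=F_vA_\iota F_v^\top .
\]
Let $\partial_\iota$ denote differentiation at $\varepsilon=0$ along $O_v\mapsto O_ve^{\varepsilon A_\iota}$. This change multiplies $F_v$, and the matrices of all ancestors of $v$, on the left by $e^{\varepsilon\Omega_\iota}$. It leaves the other $F_u$ unchanged. Moreover, $\Omega_\iota$ is supported on $v$ and commutes with $P_i$ for $i\le j$. Hence $\partial_\iota P_i=[\Omega_\iota,P_i]$ for every $i$, where $[\cdot,\cdot]$ is the commutator.

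For a fixed $v$ we have $\sum_{s<s'}A_\iota^2=-(r_j-1)I$. So \eqref{Qu} gives
\[
\sum_\iota\partial_\iota^2P_{j+1}=-2(r_j-1)\big(P_{j+1}-\tfrac23P_j\big).
\]
By invariance of Haar measure, $\E\,\partial_\iota\{D\Pi[\partial_\iota P_{j+1}^0]\}=0$. Combining these facts with \eqref{tele}, we obtain
\begin{equation}\label{ward}
g'(t)=\frac{\E\,D\Pi[P_0^0]}{d_0}+\sum_{j=0}^{J-1}\frac1{2(r_j-1)d_{j+1}}\sum_\iota\E\,D^2\Pi\big[\partial_\iota P_{j+1}^0,\ \partial_\iota\bS_t\big].
\end{equation}

Write $\widetilde B=\bS_t^{-1/2}B\bS_t^{-1/2}$, and let $H_n$ be the Hermite tensor of order $n$ in the whitened data. The derivative of a Gaussian density $f$ with respect to its covariance, in direction $B$, is $\frac12\langle B,\nabla^2f\rangle$. Therefore
\[
D\Pi[B]=\tfrac12\E_{\bS_t}\big[\varphi\,\langle\widetilde B,H_2\rangle\big],\qquad
D^2\Pi[B,B']=\tfrac14\E_{\bS_t}\big[\varphi\,\langle\widetilde B\otimes\widetilde{B'},H_4\rangle\big].
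\]
So \eqref{ward} takes the form
\[
g'(t)=\E[\varphi S],\qquad S=S_2+\sum_{j<J}S_{4,j}.
\]
Given $(O_u)$, the variable $S_2$ lies in the second Wiener chaos and each $S_{4,j}$ lies in the fourth. Different chaoses are orthogonal, and $\E\langle T,H_n\rangle^2\le n!\,\|T\|_F^2$ \citep{J}.

\medskip\noindent\emph{Step 4: the variance of $S$.} All variances in this step are conditional on $(O_u)$. By \eqref{geo},
\[
\Var S_2\le\frac{\tr(P_0\Sigma^{-2})}{2d_0^2}=\frac1{2p'}\Big\{1+\sum_{j=1}^J(2/3)^j(\sigma_j^{-2}-\sigma_{j-1}^{-2})\Big\}\le\frac{1+1.4\,\bar a}{2p'} .
\]
Here and below we whiten the first data vector by $\Sigma$ in place of $\Sigma+tP_J/d_J$. This can only increase Frobenius norms.

For $S_{4,j}$, put $B_\iota=\partial_\iota P_{j+1}^0$ and $B'_\iota=\partial_\iota\bS_t$. We have
\begin{equation}\label{tensor}
\Big\|\sum_\iota\widetilde{B_\iota}\otimes\widetilde{B'_\iota}\Big\|_F^2\le\sup_{|x|=1}\Big\|\sum_\iota x_\iota\widetilde{B_\iota}\Big\|_F^2\cdot\sum_\iota\big\|\widetilde{B'_\iota}\big\|_F^2 .
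\end{equation}
For a node $v$ of level $j$, \eqref{geo} and \eqref{overlap} give
\begin{equation}\label{local}
\|Q_v\Sigma^{-n}Q_v\|\le\sum_{i\ge j}\sigma_i^{-n}(2/3)^{i-j}\le C\sigma_j^{-n}\qquad(n=1,2).
\end{equation}

Consider the first factor in \eqref{tensor}. The $\Omega_\iota$ are orthogonal and have squared Frobenius norm $2$. So the symmetric matrix $B=[\sum_\iota x_\iota\Omega_\iota,P_{j+1}]$ satisfies $\|B\|_F^2\le8$. It is a direct sum of matrices, each acting on the span of the ranges of $Q_v$ for three siblings. The same is true of $B^2$. By \eqref{local},
\[
\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F^2\le\tr(\Sigma^{-2}B^2)\le C\sigma_j^{-2}.
\]

For the second factor, note that $\sum_\iota\Omega_\iota^\top\Omega_\iota=(r_j-1)P_j$. For any symmetric $T$, \eqref{local} gives
\[
\sum_\iota\|\Sigma^{-1/2}[\Omega_\iota,T]\Sigma^{-1/2}\|_F^2\le4\sum_\iota\|\Sigma^{-1/2}\Omega_\iota T\Sigma^{-1/2}\|_F^2\le\frac{Cr_j}{\sigma_j}\|P_jT\Sigma^{-1/2}\|_F^2 .
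\]
For $T=\Sigma-\sigma_jI$, which has the same commutators as $\Sigma$, the last squared norm is at most
\[
\sum_{i>j}d_i\frac{(\sigma_j-\sigma_i)^2}{\sigma_i}\le\sigma_jd_ja_1^2\sum_{n\ge1}n^2\,0.7^n .
\]
For $T=tP_J/d_J$, it equals $\eta^2\sigma_Jd_J\le\eta^2\sigma_jd_j$, where $\eta=t/(\sigma_Jd_J)$. Summing over the $N$ data vectors, the second factor in \eqref{tensor} is at most $Cr_jd_j(Na_1^2+\eta^2)$.

Since $r_j\ge2$ and $r_jd_j=(4/3)^jk\ell p'$, we conclude that
\[
\Var S_{4,j}\le\frac{C(Na_1^2+\eta^2)}{r_jd_j\sigma_j^2}\le\frac{C(Na_1^2+\eta^2)}{k\ell p'}\,0.8^{\,j}.
\]
The square roots of these bounds are summable in $j$. By construction, $Na_1^2/(k\ell)\le c_1\bar a$. Since $3^J\le p$, we also have $\sigma_Jd_J\ge0.65^Jp'\ge p^{-0.4}p'$. Hence $\eta\to0$ uniformly for $t\le h\sqrt{2p}$. If $c_1$ is small enough, then for all such $t$,
\begin{equation}\label{info}
\Var S\le V:=(1+o(1))\frac{1+1.5\,\bar a}{2p}.
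\end{equation}
We may take $V$ to be nonrandom, independent of $t$, and at least $1/(2p)$.

\medskip\noindent\emph{Step 5: from variance to power.} Given $(O_u)$, the variable $S$ is a sum of $w$ independent centered Gaussian polynomials of degree at most four, one for each node of level $J$. Step 4 applies to each node separately, with all traces divided by $w$. So each summand has variance at most $V/w$. By hypercontractivity \citep{J}, its third absolute moment is at most $C(V/w)^{3/2}$.

Add independent centered normal variables so that every summand has variance exactly $V/w$. By Jensen's inequality, this can only increase $\E(S-x)_+$. The $L^1$ Berry--Esseen bound states that the Wasserstein distance between a standardized sum of independent variables and $G\sim N(0,1)$ is at most a constant times the sum of their third absolute moments \citep{CGS}. Thus, for every real $x$,
\[
g'(t)\le x\sqrt V\,g(t)+\E(S-x\sqrt V)_+\le\sqrt V\big\{xg(t)+\E(G-x)_++Cw^{-1/2}\big\}.
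\]
Taking $x=\Phi^{-1}(1-g(t))$ gives
\[
g'(t)\le\sqrt V\big\{\Phi'(\Phi^{-1}(g(t)))+Cw^{-1/2}\big\}.
\]
So $(\Phi^{-1}\circ g)'(t)\le(1+o(1))\sqrt V$ whenever $q\le g(t)\le1-\beta$.

Fix $\delta\in(0,1/2)$ and take $t=(1-\delta)h/\sqrt V\le h\sqrt{2p}$. Since $g(0)\le q$,
\[
\limsup g(t)\le\Phi\big((1-\delta)h-z_q\big)<1-\beta ,
\]
uniformly in $\varphi$. By \eqref{lam}, $\Delta^*\ge(1-2\delta)h/(\sigma_J\sqrt V)$ for large $m$. As $\sigma_J\le e^{-\bar a}$ and $\delta$ is arbitrary,
\[
\cL\ge\bar a-\tfrac12\log(1+1.5\,\bar a)-o(1)\ge\bar a/4-o(1).
\]
This is \eqref{goal}.

\medskip\noindent\emph{Step 6: the choice of $k$ and $J$.} Let $k^*$ be the least positive integer with $\rho(k^*)\le32k^*\ell/N$. Then $k^*\le\lfloor N/(16\ell)\rfloor$, so $\psi\le\psi_{k^*}$. Put $k=\max\{2,\lfloor(k^*-1)/3\rfloor\}$, so that $k^*/6\le k\le2k^*$.

If $3k>m/w_m$, then $k^*>m/(6w_m)\to\infty$ and $k^*\ell/N\le\rho(k^*-1)\to0$. By \eqref{slow}, $\psi=o(1)$, and the lower bound follows from $\cL\ge0$.

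Otherwise let $J$ be the largest integer with $3^Jk\le m/w_m$. If $k^*\ge7$, then $3k<k^*$, so $a_1=c_1k\ell/N$. If $k^*\le6$, then $k=2$ and $a_1\ge2c_1\rho(6)\ell/N$. In both cases
\[
a_1\ge c\{k^*\ell/N+\rho(k^*)\}.
\]
For $j\ge2$ we have $3^jk\ge k^*$. So $\rho(3^jk)\le192\,k\ell/N$, and $a_j\ge c\rho(3^jk)$. Split the sum in $\psi_{k^*}$ at $9k,27k,\ldots,3^{J+1}k$, and bound its last part by \eqref{slow}. This gives
\[
\psi\le\frac{k^*\ell}N+C\rho(k^*)+2\sum_{j=2}^J\rho(3^jk)+o(1)\le C\bar a+o(1).
\]
Together with \eqref{goal}, this proves Theorem~\ref{thm2}. \qed

\subsection*{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Since $\psi\ge\sum_{r=N}^m\rho(r)/r$, the lower bound in Theorem~\ref{thm2} gives necessity in the first assertion.

For sufficiency, put $\bar\rho(r)=r^{-1}\sum_{s\le r}\rho(s)$. This sequence dominates $\rho$ and satisfies (C1) and (C2). Exchanging the order of summation gives
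\begin{equation}\label{ces}
\sum_{r=k}^m\frac{\bar\rho(r)}r\le2\bar\rho(k)+2\sum_{r=k}^m\frac{\rho(r)}r .
\end{equation}
Apply the upper bound in Theorem~\ref{thm2} to the larger class $\cM(\bar\rho)$, with $k=\lfloor\varepsilon N\rfloor$ for a small fixed $\varepsilon$. The terms with $k\le r<N$ contribute $o(1)$. So $\limsup\cL\le C\varepsilon\ell$, and $\varepsilon$ is arbitrary.

By Cauchy condensation, (a) is equivalent to $\sum_r\rho(r)/r<\infty$. The first assertion then shows that (a) and (b) are equivalent. For fixed $N$, the two bounds just used show that $\cL$ is bounded exactly under (a), which gives the equivalence with (c). The final assertion is Theorem~\ref{thm1} for $\bar\rho$, since \eqref{ces} gives $\psi_k\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Condition (C2) holds, and $\psi_k\asymp k\ell/N+k^{-\gamma}$ for $m\ge2k$. Minimize over $k$.
\end{proof}

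\begin{proof}[Proof of Corollary~\ref{cor3}]
Suppose that $n_1\le n_2$, and put $N=n_1+1$. For the upper bounds we use the reduction of \citet{Sc} and \citet{Be}. Let $X_i'$ and $Y_i'$ be orthonormal residual contrasts in the two samples. The vectors
\[
\bar X-\bar Y\qquad\text{and}\qquad X_i'/\sqrt{n_1}+Y_i'/\sqrt{n_2}\quad(1\le i<n_1)
\]
have the form \eqref{canon}, with $\nu=N-2$, $\theta=\mu_1-\mu_2$ and $\Sigma=\Sigma_1/n_1+\Sigma_2/n_2$. By Cauchy--Schwarz, $\cM(\rho)$ is a convex cone, so it contains $\Sigma$.

For the lower bounds, take $\mu_2=0$ and $\Sigma_2=\varepsilon I$, and use the prior above for $(\sqrt{n_1}\mu_1,\Sigma_1)$. The second sample then has a fixed law, and the first supplies $N-1$ of the $N$ data vectors. Since $\Sigma_1\succeq\sigma_JI$, letting $\varepsilon\downarrow0$ recovers \eqref{lam}.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{appD}

Here constants depend only on $q$ and $\beta$. Put
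\[
a=c_2\min\{\rho(k),\sqrt{k/N}\},\qquad\delta=Na^2/k,\qquad\zeta=\sqrt{\delta k},
\]
with $c_2$ small. Then $a^2\le\delta\le c_2^2$ and $\zeta a/k\le\delta$.

\medskip\noindent\emph{Step 1: one window.} On a window of $k$ coordinates, let $v$ be uniform on $\{\pm k^{-1/2}\}^k$, and set
\[
\Sigma=I+A,\qquad A=-a(vv^\top-I/k),\qquad\theta=\sqrt\zeta\,v .
\]
The window has squared Mahalanobis signal at least $\zeta e^{a/2}$. Its canonical correlations across any cut are at most $a/\{2(1-a)\}\le\rho(k)$. So any block diagonal matrix made of such windows and identity blocks lies in $\cM(\rho)$.

Let $L$ be the likelihood ratio of the window's $N$ data vectors against independent standard normal entries, averaged over $v$. Let primes denote an independent copy. Gaussian integration gives $\E_0L^2=\E\exp(g_1+g_2)$, where
\begin{align*}
g_1&=\theta^\top(I-A'A)^{-1}\theta',\\
g_2&=-\tfrac N2\log\det(I-AA')+\tfrac12\theta^\top(I-A'A)^{-1}A'\theta+\tfrac12\theta'^\top(I-AA')^{-1}A\theta' .
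\end{align*}
Put $X=\sqrt k\,v^\top v'$ and $y=|v^\top v'|+1/k$, so that $y^2\le2(1+X^2)/k$. Direct calculation gives
\begin{gather*}
\tr(AA')=a^2(X^2-1)/k,\qquad v^\top A'v=v'^\top Av'=-a(X^2-1)/k,\\
\|AA'\|_F\le3a^2y,\qquad\max(|A'v|,|Av'|)\le ay .
\end{gather*}
Expanding the inverses and the logarithm, we get
\[
g_1=\sqrt\delta\,X+O\big(\delta^{3/2}(1+X^2)\big),\qquad
g_2=\Big(\frac\delta2-\frac{\zeta a}k\Big)(X^2-1)+O\big(\delta^2(1+X^2)\big).
\]
Replacing $v'$ by $-v'$ changes the sign of $g_1$ and preserves $g_2$. Also $\E X^2=1$ and $\E e^{X^2/4}\le\sqrt2$. For small $c_2$ it follows that
\[
\E_0L^2=\E[e^{g_2}\cosh g_1]=1+\delta/2+O(\delta^2).
\]
On the window, let $U=(|Z_0|^2-k)/\sqrt{2k}$. Since $\tr A=0$, we have $\E_0[LU]=\zeta/\sqrt{2k}=\sqrt{\delta/2}$. Therefore
\begin{equation}\label{orth}
L-1=\sqrt{\delta/2}\,(U+U'),\qquad\E_0U'=\E_0[UU']=0,\qquad\E_0U'^2\le C\delta .
\end{equation}

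\medskip\noindent\emph{Step 2: the limit experiment.} Divide the coordinates into $w=\lfloor p/k\rfloor$ windows and a remainder. Put $h_1=he^{-a/4}$. Independently give each window the law of Step 1 with probability $h_1\sqrt{2/(\delta w)}$. Leave all other coordinates independent and standard normal. Under this prior,
\begin{equation}\label{lam2}
\lambda\ge(1-o_P(1))\,e^{a/4}h\sqrt{2p}.
\end{equation}
Its likelihood ratio is $\prod_i\{1+h_1(U_i+U_i')/\sqrt w\}$. By \eqref{orth} and the central limit theorem, under the null with $\Sigma=I$ this converges in law to
\[
\exp\{h_1G_1+h_2G_2-(h_1^2+h_2^2)/2\},\qquad0\le h_2\le C\sqrt\delta .
\]
Here $G_1$ and $G_2$ are independent standard normal variables, and $G_1$ is the limit of $\sum_iU_i/\sqrt w$. Jointly with this, the likelihood ratio of the prior $\Sigma=I$, $\theta\sim N(0,h_0\sqrt{2/p}\,I)$ converges to $\exp(h_0G_1-h_0^2/2)$. Under that prior, $\lambda=(1+o_P(1))h_0\sqrt{2p}$.

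Pass to a subsequence along which $\varphi_p$ converges in law jointly with these variables. Let $f(G_1,G_2)$ be the conditional expectation of its limit. The likelihood ratios are uniformly integrable, because their limits have mean one. So the average powers converge to those of the test $f$ in the bivariate normal shift model. Write $\E_{(x,x')}$ for expectation at the shift $(x,x')$. The assumptions give
\[
\E_{(0,0)}f\le q,\qquad\E_{(he^\epsilon,0)}f\ge1-\beta .
\]
We may assume that $\epsilon\le1$, since $C\epsilon N\le k\le N$. Power is Lipschitz in the shift, so $\E_{(h,0)}f\ge1-\beta-C\epsilon$.

\medskip\noindent\emph{Step 3: the test makes little use of $G_2$.} Let $f^*=1\{G_1>z_q\}$. It has size $q$, and power $1-\beta$ at $(h,0)$. The Neyman--Pearson argument gives
\[
\E_{(0,0)}\big[|f-f^*|\,|e^{hG_1}-e^{hz_q}|\big]\le C\epsilon .
\]
Since $0\le h_1\le h$, this implies
\[
\E_{(h_1,0)}\big[|f-f^*|\min(1,|G_1-z_q|)\big]\le C\epsilon .
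\]
Put $R=\E_{(h_1,0)}[\,|f-f^*|\mid G_2]$. Because $G_1$ has a bounded density, the conditional expectation of the last integrand given $G_2$ is at least $cR^2$. Hence $\E R^2\le C\epsilon$.

The test $f^*$ does not depend on $G_2$. By Cauchy--Schwarz,
\[
\E_{(h_1,h_2)}f-\E_{(h_1,0)}f=\E_{(h_1,0)}\big[(f-f^*)(e^{h_2G_2-h_2^2/2}-1)\big]\le C\sqrt{\epsilon\delta}=Ca\sqrt{\epsilon N/k}.
\]
The Neyman--Pearson lemma also gives $\E_{(h_1,0)}f\le\Phi(h_1-z_q)\le1-\beta-ca$. If $k/(\epsilon N)$ exceeds a large enough constant, then $\E_{(h_1,h_2)}f<1-\beta$. By \eqref{lam2}, $\cL(\varphi,\cM(\rho))\ge a/4$. \qed

\end{document}
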